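\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{pp}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\wh}{\widehat}
\newcommand{\CP}{\mathcal P}
\newcommand{\CN}{\mathcal N}
\newcommand{\CL}{\mathcal L}
\newcommand{\CR}{\mathcal R}
\newcommand{\E}{\mathrm E}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\rem}{\medskip\noindent{\bf Remark:} }
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.} }

\title{The Critical Order of Latent Gaussian Mixture Models\\ for Center Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unusual medical centers can be screened by giving the center effects in a logistic model a finite Gaussian mixture distribution and taking its main component as the empirical null. This null is identifiable only because the number of components is limited. We determine how many components can be allowed. For $n$ centers of typical size $N$, the critical order is
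\[
C^*=\frac{\log n}{\log(2+\log n/\log^2N)}.
\]
If the order $C$ is below a small multiple of $C^*$ and at most $N/4$, the minimax error for the null component is $n^{-\Theta(1/C)}$, with no condition on the separation or the weights of the other components. If also $C=o(\log n)$, a data-driven rule controls the false discovery rate uniformly and makes as many discoveries as the oracle. Above a large multiple of $C^*$, the null cannot be estimated consistently, and no rule has both properties. For large centers, $C=o(\log n)$ is necessary and sufficient. We also obtain consistent selection of a diverging order. The proofs rest on a new inequality that recovers the components of a Gaussian mixture with unequal variances from its density, with a constant that does not depend on the order. It implies that an ordinary $C$-component Gaussian mixture can be learned uniformly from $n$ observations if and only if $C=o(\log n)$.
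\end{abstract}

\section{Introduction}

Health agencies compare hospitals and transplant centers by the risk adjusted outcomes of their patients, and flag the centers that stand apart. The usual tool is a logistic regression with one effect per center. Gaussian random effects give stable estimates but pull extreme centers toward the mean, while fixed effects are noisy for small centers. In an analysis of national kidney transplant data, \citet{Pan} took a middle road. They drew the effects from a mixture of $C$ Gaussian distributions with unknown means and variances. They used the main component as an empirical null in the sense of \citet{Efron}, and flagged centers by the local false discovery rate rule of \citet{SunCai}. Their proof of false discovery rate (FDR) control treats the order and all parameters as known. They left consistent selection of the order as an open problem.

The order plays a more basic role here than it does in density estimation. Gaussian mixtures with arbitrary mixing over both means and variances are not identifiable \citep{Teicher}. The limit on the number of components is therefore what lets the data say which Gaussian distribution is the null. An agency that wants to assume little will want a large $C$, and needs to know at what point the guarantees are lost.

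We answer this question. With $n$ centers of typical size $N$, the change occurs at a constant multiple of
\begin{equation}\label{eq:crit}
C^*=C^*(n,N)=\frac{\log n}{\log(2+\log n/\log^2N)}.
\end{equation}
This quantity is of order $\log n/\log\log n$ for centers of moderate size, and of order $\log n$ once $\log N\ge\sqrt{\log n}$. Below it, we find the order of the minimax exponent for the null component and construct a screening rule with uniform FDR control and oracle power. Above it, we show that no method can estimate the null consistently or combine these two properties.

Much is known about Gaussian mixtures of fixed order that are observed directly. \citet{HoNguyen} reduced the overfitted rates to a polynomial system, which was solved by \citet{ZhangZhang}. Minimax rates are the subject of two recent preprints \citep{PreA,PreB}. To our knowledge, these results do not control the dependence of their constants on the order. \citet{MV} showed that an exponential dependence on $C$ is unavoidable. Their identifiability bound is a power of order $C$ of the smallest weight and separation, so it reaches at most $C\asymp\log n/\log\log n$. \citet{WuYang} allow a growing order with a common variance. If that variance is known, the mixing distribution can be estimated whatever its order, so no critical order exists.

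On the testing side, \citet{CaiJin} estimate a Gaussian null under conditions that separate it from the alternatives at high frequencies. \citet{Mural} fits empirical nulls by Gaussian mixtures and raises the problem of components that are nearly null. For unrestricted alternatives, \citet{RV} show that the oracle can be imitated only if the fraction of alternatives is below the order $1/\log n$. Our results allow a fixed positive fraction, and quantify how much structure that requires.

Our main tool is the inequality in Proposition \ref{pp:stab}. Its proof starts from the observation of \citet{KMV} that a sum of few Gaussian densities has few sign changes. We also count sign changes in the variance direction, and use Gaussian quadrature to control all components on one side of a given location at once. This avoids removing the components one at a time, which would cost a factor at every step.

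Section \ref{sec:model} describes the model. Section \ref{sec:est} gives the estimator with upper and lower bounds, Section \ref{sec:order} treats order selection, and Section \ref{sec:fdr} treats FDR control. Section \ref{sec:sum} is a summary. All proofs are in the supplementary material.

\section{Model and Assumptions}\label{sec:model}

We observe $n$ independent and identically distributed centers. Center $i$ has $N_i$ patients with covariates $X_{ik}$ and outcomes $Y_{ik}\in\{0,1\}$, where $1$ denotes death. Given the covariates and the center effect $\gamma_i$, the outcomes are independent with
\[
\operatorname{logit}P(Y_{ik}=1\mid X_i,\gamma_i)=X_{ik}^T\beta+\gamma_i .
\]
The effect is independent of $(N_i,X_i)$. The law of $(N_i,X_i)$ is unspecified and may change with $n$.

Fix $A\ge2$ and let $\Theta=[-A,A]\times[1/A,A]$. For $\theta=(\mu,v)$, let $\phi_\theta=\phi_{\mu,v}$ be the Gaussian density with mean $\mu$ and variance $v$. Let $\CP_C$ be the set of probability measures on $\Theta$ with at most $C$ atoms. Each center draws a label $\theta$ from $\Pi\in\CP_C$ and then draws its effect from $\phi_\theta$. The density of $\gamma_i$ is thus
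\[
g_\Pi=\int\phi_\theta\,d\Pi(\theta).
\]
We compare mixing measures by the Wasserstein distance $W(\Pi,\Pi')=\sup\int\psi\,d(\Pi-\Pi')$, where $\psi$ ranges over the 1-Lipschitz functions on $\Theta$.

Fix $\pi_*\in(1/2,1)$. Let $\CN_C$ consist of those $\Pi\in\CP_C$ that have an atom $\theta_0=(\mu_0,v_0)$ of mass $\pi_0\ge\pi_*$. This atom is the empirical null. The other components may be arbitrarily light, and arbitrarily close to each other or to the null.

\begin{assumption}\label{as:1}
The dimension of $\beta$ is fixed, $\|\beta\|\le A$ and $\|X_{ik}\|\le A$. For some integer $N\ge2$, which may depend on $n$, we have $P(N_i\ge N)\ge1/2$ and $N_i\le\min(N,n)^A$.
\end{assumption}

\begin{assumption}\label{as:2}
Either $\beta$ is known, or $2\le N_i\le n^{1/4}$ and $\E|(X_{i1}-X_{i2})^Tb|\ge\|b\|/A$ for all vectors $b$.
\end{assumption}

Both assumptions hold throughout. The first permits very unequal center sizes. The second covers risk scores supplied in advance, as well as coefficients estimated from covariates that vary within centers. We write $\CL_i(\gamma)$ for the likelihood of center $i$ given $\gamma_i=\gamma$, and $p_{\beta,\Pi}$ for the density of the data from one center. The log likelihood is $l_n(\beta,\Pi)=\sum_i\log\int\CL_i\,g_\Pi$. The letters $c$ and $K$ denote positive constants that depend only on $A$, $\pi_*$ and the dimension of $\beta$. They may change from line to line, but never depend on $n$, $N$ or $C$.

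\section{Estimation Procedure and the Critical Order}\label{sec:est}

\subsection{Recovering the components}

The first result concerns Gaussian mixtures alone.

\begin{pp}\label{pp:stab}
There is a constant $K$, depending only on $A$, such that for every $C\ge1$ and all $\Pi,\Pi'\in\CP_C$,
\[
W(\Pi,\Pi')\le K\,\|g_\Pi-g_{\Pi'}\|_1^{1/(128C)} .
\]
\end{pp}

\rem The exponent must be of order $1/C$, by Proposition \ref{pp:direct} below. The essential point is that $K$ is free of $C$. Even a factor polynomial in $C$ would make the bound useless when $C$ is much larger than $\log n/\log\log n$ and the density error is a power of $n$.

\medskip
The second result says that binary outcomes determine the latent density to polynomial accuracy below the critical order.

\begin{pp}\label{pp:binary}
There is a constant $c_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:sub}
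C\le\min(c_0C^*,\,N/4)
\end{equation}
and $\Pi,\Pi'\in\CP_C$. Fix the covariates of one center with at least $N$ patients. If the laws of its outcome vector under $(\beta,\Pi)$ and $(\beta,\Pi')$ are within $n^{-1/10}$ in $\ell^1$, then $\|g_\Pi-g_{\Pi'}\|_1\le Kn^{-c}$.
\end{pp}

\subsection{The estimator and its convergence rate}

The following estimator does not use the true order. All maxima are also taken over $\|\beta\|\le A$ when $\beta$ is unknown.

\step{0} Maximize $l_n$ over $\CP_{\bar C}$, where $\bar C=\lceil\log n\rceil$.

\step{1} Let $\wh C$ be the smallest order whose maximized log likelihood is within $\log^3n$ of that maximum. Let $(\wh\beta,\wh\Pi)$ be a maximizer of order $\wh C$.

\step{2} Let $\wh\theta_0$ consist of the medians of the two marginals of $\wh\Pi$.

\begin{pp}\label{pp:upper}
Suppose that $n\ge K$, that \eqref{eq:sub} holds and that $\Pi\in\CP_C$. With probability at least $1-1/n$,
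\[
\wh C\le C\quad\text{and}\quad W(\wh\Pi,\Pi)\le Kn^{-c/C}.
\]
If $\Pi\in\CN_C$, then on the same event $\|\wh\theta_0-\theta_0\|\le Kn^{-c/C}$.
\end{pp}

\subsection{Lower bounds}

Let $r_n(C)=\inf_{\tilde\theta}\sup_{\beta,\,\Pi\in\CN_C}\E\|\tilde\theta-\theta_0\|$ be the minimax risk for the empirical null.

\begin{pp}\label{pp:lower}
For all $n\ge2$ and $C\ge2$, we have $r_n(C)\ge c\,n^{-3/C}$. There is a constant $K_0$ such that $r_n(C)\ge c$ if also $C\ge K_0C^*$.
\end{pp}

\rem Under \eqref{eq:sub}, Propositions \ref{pp:upper} and \ref{pp:lower} give
\[
c\,n^{-3/C}\le r_n(C)\le Kn^{-c/C}.
\]
If $\log N\ge\sqrt{\log n}$, then $C^*\asymp\log n$, and $r_n(C)\to0$ if and only if $C=o(\log n)$. For smaller centers the change comes earlier and is abrupt. For example, let $N\asymp\log n$. The risk is at most a negative power of $\log n$ at a small multiple of $\log n/\log\log n$, and is bounded away from zero at a large multiple.

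A condition of the form $C\lesssim N$ is also needed. Without covariates and with $N_i=N$, the law of the data depends on $N$ linear functionals of $\Pi$. The proof of Proposition \ref{pp:lower} then gives $r_n(C)\ge c$ for $C\ge N+2$. In that design the critical order is $\min(N,C^*)$, up to constants.

\medskip
The same arguments apply to the classical problem in which the effects are observed.

\begin{pp}\label{pp:direct}
Suppose that $\gamma_1,\ldots,\gamma_n$ are observed. For all $n\ge2$ and $C\ge2$,
\[
c\,n^{-3/C}\le\inf_{\tilde\Pi}\sup_{\Pi\in\CP_C}\E\,W(\tilde\Pi,\Pi)\le Kn^{-c/C}.
\]
In particular, the minimax risk tends to zero if and only if $C=o(\log n)$.
\end{pp}

\section{Selecting the Number of Components}\label{sec:order}

Penalized likelihood selects a fixed order consistently under regularity conditions \citep{Keribin}. Proposition \ref{pp:upper} gives a uniform statement for the latent model, in which the order may diverge.

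\begin{pp}\label{pp:order}
Let $n\ge K$, and let $\Pi$ have exactly $C$ atoms, where $C$ satisfies \eqref{eq:sub}. Let $w$ be the smallest weight and $d$ the smallest distance between two atoms. If $C=1$ or $wd>Kn^{-c/C}$, then $P(\wh C=C)\ge1-1/n$.
\end{pp}

\rem Thus $\wh C$ is consistent at every fixed mixture of order at most $N/4$. This provides the selection procedure sought by \citet{Pan}. If $wd\ge C^{-a}$ for a fixed $a$, consistency extends to orders $C\le N/4$ up to a small multiple of $\log n/\log\log n$, with the multiple depending on $a$.

\section{Center Evaluation with Uniform False Discovery Rate Control}\label{sec:fdr}

Fix $\alpha\in(0,1/2)$. Center $i$ is null if its label is $\theta_0$. Its local false discovery rate is
\[
\ell_i=\frac{\pi_0\int\CL_i\,\phi_{\theta_0}}{\int\CL_i\,g_\Pi}.
\]
If a procedure flags a set $I$ of $R$ centers, conditioning on the data gives
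\begin{equation}\label{eq:fdr}
\mathrm{FDR}=\E\Big\{\frac1{R\vee1}\sum_{i\in I}\ell_i\Big\}.
\end{equation}
The oracle of \citet{Pan} knows $(\beta,\Pi)$. It flags the $R_\OR$ centers with the smallest $\ell_i$, where $R_\OR=\max\{k:\sum_{j\le k}\ell_{(j)}\le\alpha k\}$. The quantity
\[
\kappa_n(\Pi)=\E(\alpha-\ell_i)_+
\]
measures how much there is to discover. If it is zero, no center has a local FDR below $\alpha$.

We call a procedure \emph{honest} for the orders $C_n$ if $\limsup_n\sup_{\beta,\,\Pi\in\CN_{C_n}}\mathrm{FDR}\le\alpha$. We say that it has \emph{oracle power} if $R\ge\{1-o_p(1)\}R_\OR$.

\subsection{Evaluation below the critical order}

Given a bound $C_n$ on the order, set $\rho_n=C_n/\log n$.

\step{0} Compute $\wh\beta$, $\wh\Pi$ and $\wh\theta_0$ as in Section \ref{sec:est}.

\step{1} Merge all fitted components within distance $\rho_n$ of $\wh\theta_0$ into the null. Let $\wh\ell_i$ be the fitted posterior probability that center $i$ belongs to one of them. Merging of nearby fitted components is also used by \citet{GHN}.

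\step{2} Flag the $\wh R$ centers with the smallest $\wh\ell_i$, where $\wh R$ is the largest $k$ such that
\[
\sum_{j\le k}\wh\ell_{(j)}+n\rho_n\le\alpha k .
\]
Flag no center if there is no such $k$.

\begin{pp}\label{pp:fdr}
Suppose that $C_n$ satisfies \eqref{eq:sub} and $C_n=o(\log n)$.
\begin{enumerate}
\item[(a)] For all large $n$, $\ \sup_{\beta,\,\Pi\in\CN_{C_n}}\mathrm{FDR}\le\alpha+Kn^{-c/C_n}$.
\item[(b)] Let $\Pi_n\in\CN_{C_n}$ and $h_n=\Pi_n\{\theta:0<\|\theta-\theta_0\|\le3\rho_n\}$. If $\kappa_n(\Pi_n)/(\rho_n+h_n)\to\infty$, then $\wh R/R_\OR\to1$ in probability.
\end{enumerate}
\end{pp}

\rem Part (a) needs no separation, and includes the case in which all centers are null. In part (b), $h_n$ is the non-null mass that sits almost on top of the null. It is eventually zero for a fixed finite mixture. The procedure is therefore honest, and has oracle power at every fixed mixture in the model with $\liminf\kappa_n>0$.

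\subsection{Evaluation above the critical order}

Above the critical order, honesty rules out oracle power even at some fixed mixtures with two well separated components.

\begin{pp}\label{pp:imposs}
Let $\Pi\in\bigcup_C\CN_C$ be fixed, with $\liminf\kappa_n(\Pi)>0$. Suppose that $\theta_0$ and another atom $\theta_1=(\mu_1,v_1)$ lie in the interior of $\Theta$, with $v_1>v_0$. Assume one of the following:
\begin{enumerate}
\item[(i)] $C_n\ge K_0C^*$;
\item[(ii)] $C_n\ge\epsilon\log n$ and $\|\theta_1-\theta_0\|\le L_\epsilon$, where $\epsilon>0$ is arbitrary and $L_\epsilon>0$ depends only on $\epsilon$ and $A$.
\end{enumerate}
Then there are $\eta>0$ and, for large $n$, mixtures $\Pi_n'\in\CN_{C_n}$ such that every procedure with oracle power at $\Pi$ satisfies
\[
\liminf_n\mathrm{FDR}(\Pi_n')\ge(1+\eta)\alpha .
\]
\end{pp}

\rem Suppose that the screening problem is nontrivial, in the sense that some fixed finite mixture with interior $\theta_0$ and $\pi_0>\pi_*$ has $\liminf\kappa_n>0$. Moving a mass $t$ from $\theta_0$ to a nearby point of larger variance changes $\kappa_n=\int(\alpha p_{\beta,\Pi}-\pi_0p_{\beta,\delta_{\theta_0}})_+$ by at most $2t$. Hence mixtures satisfying (ii) exist for every $\epsilon$. The proposition also holds along subsequences. It follows that, when $\log N\ge\sqrt{\log n}$ and $C_n\to\infty$, an honest procedure with oracle power at all fixed mixtures having $\liminf\kappa_n>0$ exists if and only if $C_n=o(\log n)$.

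\section{Summary}\label{sec:sum}

A latent Gaussian mixture supports uniformly valid center evaluation with an estimated null, an unknown order and no separation condition, provided that its order is well below \eqref{eq:crit} and at most a quarter of the typical center size. At a constant multiple of \eqref{eq:crit}, it can already imitate every mixing distribution on $\Theta$, and its components lose their statistical meaning. Larger centers raise this limit only by a factor of order $\log\log n$.

We have not matched the constants $c_0$ and $K_0$, and the constant in the exponent of Proposition \ref{pp:stab} is not sharp. The results therefore describe how the admissible order scales, and do not prescribe an order for a given registry. Our upper bounds use a compact parameter set and centers with at least $4C$ patients. It remains open whether rich covariates can replace the latter condition.

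\clearpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Sign Changes of Gaussian Sums}

For a real function $h$, let $S(h)$ be the supremum of the $s\ge0$ for which there are $x_0<\cdots<x_s$ with $h(x_{l-1})h(x_l)<0$ for $1\le l\le s$. This count is lower semicontinuous under pointwise convergence. We use three standard facts.
\begin{enumerate}
\item[(F1)] If $h$ is bounded and piecewise continuous, then $S(h*\phi_{0,v})\le S(h)$ \citep[Chapter 5]{Karlin}.
\item[(F2)] If $h$ is continuous, $S(h)\le s$, and the moments of $h$ of orders $0,\ldots,s$ vanish, then $h=0$. Indeed, $qh\ge0$ for some nonzero polynomial $q$ of degree at most $s$.
\item[(F3)] In a finite sum of nonzero terms $(a_j+b_j\partial_x)\phi_{\theta_j}$ with distinct $\theta_j$, one term dominates as $x\to+\infty$. It has the largest mean among the terms of largest variance. In particular, such terms are linearly independent.
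\end{enumerate}
The next lemma is a version of the zero count of \citet{KMV}.

\begin{lm}\label{lm:space}
Let $V(x,t)=\sum_{j:v_j>t}(a_j+b_j\partial_x)\phi_{\mu_j,v_j-t}(x)$ be a finite sum. For $t<t'$,
\[
S\{V(\cdot,t)\}\le S\{V(\cdot,t')\}+2\,\#\{j:t<v_j\le t'\}.
\]
In particular, a sum of $m$ such terms has at most $2m$ sign changes.
\end{lm}

\begin{proof}
It suffices to consider the case in which no $v_j$ lies in $(t,t')$ and the pairs $(\mu_j,v_j)$ are distinct. Then $V(\cdot,t)$ is the convolution of $\phi_{0,t'-t}$ with
\[
V(\cdot,t')+\sum_{j:v_j=t'}(a_j\delta_{\mu_j}+b_j\delta'_{\mu_j}).
\]
For each $j$ in this sum, overwrite $V(\cdot,t')$ by $a_j/(2\eta)+b_j/\eta^2$ on $(\mu_j-\eta,\mu_j]$, and by $a_j/(2\eta)-b_j/\eta^2$ on $(\mu_j,\mu_j+\eta)$. This deletes a stretch of the sign sequence and inserts two entries. Two adjacent entries add at most two sign changes, by parity. Convolve, apply (F1), and let $\eta\to0$.
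\end{proof}

For $\Pi,\Pi'\in\CP_C$, write $\Pi-\Pi'=\sum_jw_j\delta_{\theta_j}$ with distinct $\theta_j$. There are at most $m=2C$ terms, and $\sum_j|w_j|\le2$. Define
\begin{equation}\label{eq:U}
U(x,t)=\sum_{j:v_j>t}w_j\phi_{\mu_j,v_j-t}(x),\qquad f=U(\cdot,0)=g_\Pi-g_{\Pi'} .
\end{equation}

\begin{lm}\label{lm:time}
For each $x_0$, the function $t\mapsto U(x_0,t)$ has at most $3m$ sign changes on $[0,A]$.
\end{lm}

\begin{proof}
Translate so that $x_0=0$. Let $V(x,t)=U(x,t)+U(-x,t)$. By Lemma \ref{lm:space},
\[
\Phi(t)=S\{V(\cdot,t)\}-4\,\#\{j:v_j>t\}
\]
is nondecreasing, with values in $[-4m,0]$.

Suppose that $t<t'$, that $U(0,t)U(0,t')<0$, and that no $v_j$ lies in $(t,t']$. The even functions $V(\cdot,t)$ and $V(\cdot,t')$ have opposite signs at $0$. By (F3), they have the same sign at infinity. Their numbers of sign changes on the positive half-line thus have different parities, so $\Phi(t')\ge\Phi(t)+2$. This can happen on at most $2m$ disjoint intervals $(t,t']$. At most $m$ further disjoint intervals contain some $v_j$.
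\end{proof}

\section{Proof of Proposition \ref{pp:stab}}

We show that $U$ is small on every line $x=x_0$. For a polynomial $P$, let
\[
u_P(y,t)=\sum_{l\ge0}\frac{2^lP^{(l)}(t)\,y^{2l+1}}{(2l+1)!}.
\]
This polynomial is odd in $y$. It satisfies $\partial_tu_P=\frac12\partial_y^2u_P$ and $\partial_yu_P(0,t)=P(t)$. Consequently $\int u_P(y,t)\phi_{\mu,v-t}(y)\,dy=u_P(\mu,v)$ for $t<v$.

\begin{lm}\label{lm:key}
For each $x_0$, there is a nonzero polynomial $P$ of degree at most $7m$ such that
\[
\int_0^A|P(t)|\,|U(x_0,t)|\,dt\le2\int_0^\infty u_P(y,0)f(x_0+y)\,dy .
\]
\end{lm}

\begin{proof}
Translate so that $x_0=0$. Two integrations by parts give, for $t<v$,
\[
\frac{d}{dt}\int_0^\infty u_P(y,t)\phi_{\mu,v-t}(y)\,dy=-\tfrac12P(t)\phi_{\mu,v-t}(0).
\]
Integrate over $0<t<v$ and sum over the atoms. This gives
\begin{equation}\label{eq:green}
\int_0^\infty u_P(y,0)f(y)\,dy=\frac12\int_0^AP(t)U(0,t)\,dt+\lambda(P),
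\qquad \lambda(P)=\sum_{j:\mu_j>0}w_ju_P(\mu_j,v_j).
\end{equation}
By Lemma \ref{lm:time}, there is a nonzero polynomial $q$ of degree $d\le3m$, with only simple real zeros, such that $q(t)U(0,t)\ge0$ almost everywhere on $[0,A]$. Put $k=2m$. It suffices to find a nonzero polynomial $r$ of degree at most $k$ with $\lambda(qr^2)\ge0$, because \eqref{eq:green} then proves the lemma with $P=qr^2$.

Suppose that there is no such $r$. The bilinear form $\langle r,s\rangle=-\lambda(qrs)$ is then positive definite on polynomials of degree at most $k$. Let $e_0,\ldots,e_{k+1}$ be the monic polynomials of degrees $0,\ldots,k+1$, each orthogonal to all polynomials of lower degree. They satisfy a recurrence $e_{l+1}=(t-a_l)e_l-b_le_{l-1}$ with $b_l>0$ for $1\le l\le k$. Hence $e_k$ and $e_{k+1}$ have no common zero. Moreover, for every real $a$, the polynomial $e_{k+1}-ae_k$ is the characteristic polynomial of a Jacobi matrix, so its zeros are real and simple. Choose $a$ so that they avoid the zeros of $q$.

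The polynomial $\Omega=q\,(e_{k+1}-ae_k)$ has simple real zeros $t_1,\ldots,t_{d+k+1}$, and $\lambda(\Omega s)=0$ whenever $\deg s\le k-1$. Division by $\Omega$ and Lagrange interpolation give real numbers $c_l$ such that
\begin{equation}\label{eq:quad}
\lambda(P)=\sum_{l=1}^{d+k+1}c_lP(t_l)\qquad\text{whenever }\deg P\le D:=d+2k .
\end{equation}
Choose $t_*<\min(0,t_1,\ldots,t_{d+k+1})$ and define the odd function
\[
h=\frac12\sum_{j:\mu_j>0}w_j\big(\phi_{\mu_j,v_j-t_*}-\phi_{-\mu_j,v_j-t_*}\big)+\sum_lc_l\,\partial_y\phi_{0,t_l-t_*}.
\]
By \eqref{eq:quad}, $\int u_P(y,t_*)h(y)\,dy=\lambda(P)-\sum_lc_lP(t_l)=0$ for $\deg P\le D$. These $u_P(\cdot,t_*)$ are all the odd polynomials of degree at most $2D+1$. Thus all moments of $h$ through order $2D+2$ vanish. On the other hand, Lemma \ref{lm:space} gives
\[
S(h)\le2(2m+d+k+1)=2D+2 .
\]
By (F2), $h=0$. By (F3), $w_j=0$ whenever $\mu_j>0$. Hence $\lambda=0$, which contradicts $\langle1,1\rangle>0$.
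\end{proof}

Let $\Delta=\|f\|_1$. We may assume that $0<\Delta\le1$. Fix $|x_0|\le A+2$, and scale the polynomial in Lemma \ref{lm:key} so that $\max_{[0,A]}|P|=1$. Bernstein's growth inequality gives $|P|\le K^m$ on the complex disc of radius $32A$. Therefore $|P^{(l)}(0)|\le K^ml!\,(32A)^{-l}$ and
\[
|u_P(y,0)|\le K^m|y|\,e^{y^2/(16A)} .
\]
Since $|f(x_0+y)|\le Ke^{-y^2/(4A)}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:weighted}
\int_0^A|P(t)|\,|U(x_0,t)|\,dt\le K^m\Delta^{1/2}.
\end{equation}

The Remez inequality states that $\max_{[0,A]}|P|\le(4A/|E|)^{7m}\sup_E|P|$ for every set $E\subset[0,A]$ of positive measure \citep[Section 5.1]{BE}. Thus $E=\{t\in[0,A]:|P(t)|\le(\eta/4)^{7m}\}$ has measure at most $A\eta$, for every $\eta>0$. Also,
\[
\int_E|U(x_0,t)|\,dt\le\sum_j|w_j|\int_{E\cap[0,v_j)}(v_j-t)^{-1/2}dt\le K\eta^{1/2}.
\]
Together with \eqref{eq:weighted}, this bounds $\int_0^A|U(x_0,t)|\,dt$ by $K\eta^{1/2}+(K/\eta)^{7m}\Delta^{1/2}$. Taking $\eta=K\Delta^{1/(16m)}$, we obtain
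\begin{equation}\label{eq:Usmall}
\sup_{|x_0|\le A+2}\int_0^A|U(x_0,t)|\,dt\le K\Delta^{1/(32m)}.
\end{equation}

For smooth $\psi$ with compact support in $\{t>0\}$, differentiating $\int\psi(x,t)\phi_{\mu,v-t}(x)\,dx$ in $t$ gives
\[
\int\psi\,d(\Pi-\Pi')=\iint U\,\big(\partial_t\psi-\tfrac12\partial_x^2\psi\big)\,dx\,dt .
\]
Take a 1-Lipschitz function on $\Theta$ that vanishes at some point. Extend it to a $K$-Lipschitz function with compact support in $\{|x|\le A+1,\ t\ge1/(2A)\}$. Mollifying at a scale $s\le1/(4A)$ changes it by at most $Ks$, and produces a function $\psi$ with $|\partial_t\psi|+|\partial_x^2\psi|\le K/s$. By \eqref{eq:Usmall},
\[
W(\Pi,\Pi')\le Ks+K\Delta^{1/(32m)}/s .
\]
Take $s=\Delta^{1/(64m)}/(4A)$ and recall that $m=2C$. \qed

\section{Proof of Proposition \ref{pp:binary}}

We keep the notation \eqref{eq:U}, and may assume that $f\ne0$ and that $n$ is large. Put $M=\sqrt{\log n}$. The constants below do not depend on $c_0$, which will be decreased finitely many times. Since $C\le c_0M^2/\log2$, we may assume that $4C\le M^2$.

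\step{1} \emph{A statistic whose conditional mean has the sign of $f$.}
By Lemma \ref{lm:space}, $f$ changes sign at points $z_1,\ldots,z_k$ with $k\le4C$. Assign to these points disjoint groups of $J=\lfloor N/(4C)\rfloor\ge1$ patients. Put $T_0=\max(1,\log J)$, and let $\bar z_l$ be the point of $[-T_0,T_0]$ nearest to $z_l$.

Suppose that $z_l\le0$. Select $j=\min(J,\lceil e^{-\bar z_l}\rceil)$ patients from its group, so that $je^{\bar z_l}\in[1/e,2]$. Their risk scores $o_s=X_s^T\beta$ lie in $[-A^2,A^2]$. The conditional probability that at least one of them dies is
\[
H(\gamma)=1-\prod_{s=1}^j(1+e^{o_s+\gamma})^{-1}.
\]
This function is increasing, and $H'=(1-H)\sum_se^{o_s+\gamma}/(1+e^{o_s+\gamma})\ge c$ for $|\gamma-\bar z_l|\le1$. Let $\xi_l$ be the indicator of that event minus $H(z_l)$. Then $|\xi_l|\le1$, the mean $\E(\xi_l\mid\gamma)$ has the sign of $\gamma-z_l$, and
\[
|\E(\xi_l\mid\gamma)|\ge c\min(1,|\gamma-\bar z_l|)\qquad(|\gamma|\le T_0).
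\]
For $z_l>0$, exchanging deaths with survivals and changing the sign gives a statistic with the same properties.

The $\xi_l$ are conditionally independent, so $f(\gamma)\E(\prod_l\xi_l\mid\gamma)$ has constant sign. Its integral is at most $n^{-1/10}$ in absolute value. Hence
\[
\int_{-T_0}^{T_0}|f(\gamma)|\prod_l\min(1,|\gamma-\bar z_l|)\,d\gamma\le K^Cn^{-1/10}.
\]
Let $T=\min(T_0,\epsilon M)\ge1$, where $\epsilon<1$ is a small constant. Since $\int\log\min(1,|x|)\,dx=-2$, Jensen's inequality gives, for small $c_0$,
\begin{equation}\label{eq:logf}
\frac1{2T}\int_{-T}^T\log|f|\le KC-\frac{\log n}{10}\le-\frac{\log n}{20}.
\end{equation}

\step{2} \emph{Smallness on a complex disc.}
The function $f$ is entire, and $|f(z)|\le B:=Ke^{2AT^2}$ for $|\operatorname{Im}z|\le2T$, where $B\ge1$. Thus $u(\zeta)=\log|f(T\zeta)/B|$ is subharmonic and nonpositive for $|\operatorname{Im}\zeta|\le2$. Poisson's inequality in the strip $0<\operatorname{Im}\zeta<2$, together with \eqref{eq:logf}, gives $u\le-c\log n$ on the segment $[-1,1]+i$. Applying it again in the strip $|\operatorname{Im}\zeta|<1$ gives $u\le-c\log n$ for $|\zeta|\le1/2$. These constants do not depend on $\epsilon$.

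Let $a=1/(2A)$ and $F=f/\phi_{0,a}$. Since $T^2\le\epsilon^2\log n$, we can fix $\epsilon$ so that
\begin{equation}\label{eq:F}
|F(z)|\le Kn^{-c}\qquad(|z|\le T/2).
\end{equation}

\step{3} \emph{Low order moments.}
The identity $f=U(\cdot,a)*\phi_{0,a}$ gives
\[
F(z)=\int e^{zy/a}\sigma(y)\,dy,\qquad\sigma(y)=e^{-Ay^2}U(y,a).
\]
Here $|\sigma(y)|\le Ke^{-Ay^2}$ and $S(\sigma)\le4C$. For $0\le l\le4C\le M^2$, Cauchy's estimate and \eqref{eq:F} imply
\[
\Big|\int(y/M)^l\sigma(y)\,dy\Big|\le Kn^{-c}\,l!\Big(\frac{2a}{TM}\Big)^l\le Kn^{-c}(M/T)^{4C}.
\]
We claim that $\log(M/T)\le K\log(2+M^2/\log^2N)$. This is clear if $T=\epsilon M$, so let $T=T_0$. If $N\ge M^4$, then $J\ge\lfloor\sqrt N\rfloor$ and $T\ge c\log N$, which suffices. If $N<M^4$, then $\log(2+M^2/\log^2N)\ge c\log M$, which also suffices.

By \eqref{eq:crit} and \eqref{eq:sub}, the claim gives $(M/T)^{4C}\le n^{Kc_0}$. For $|y|>M$ we have $|y/M|^l\le e^{y^2/2}$, so this range contributes at most $Kn^{-c}$ to each moment. For small $c_0$, it follows that
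\begin{equation}\label{eq:mom}
\Big|\int_{-M}^M(y/M)^l\sigma(y)\,dy\Big|\le Kn^{-c}\qquad(0\le l\le4C).
\end{equation}

\step{4} \emph{From moments to the density.}
Let $x$ be real with $|x|\le\epsilon'M$, where $\epsilon'\le1/4$. The function $\psi(s)=e^{xMs/a}$ is bounded by $B'=n^{4A\epsilon'}$ on $|s|\le2$. By Cauchy's formula, all its divided differences at points of $[-1,1]$ are bounded by $2B'$.

Let $q$ be the monic polynomial whose zeros are the sign changes of $\sigma(Ms)$ in $[-1,1]$. Newton interpolation at these zeros gives $\psi=I+qh$. Here $|h|\le2B'$ on $[-1,1]$, $\deg I<4C$, and the absolute coefficients of $I$ sum to at most $2^{4C+1}B'$. Those of $q$ sum to at most $2^{4C}$. Since $q(y/M)\sigma(y)$ has constant sign on $[-M,M]$, \eqref{eq:mom} gives
\[
\Big|\int_{-M}^Me^{xy/a}\sigma\Big|
\le\Big|\int_{-M}^MI(y/M)\sigma\Big|+2B'\Big|\int_{-M}^Mq(y/M)\sigma\Big|
\le K2^{4C}B'n^{-c}.
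\]
This is at most $Kn^{-c}$, with a smaller $c$, when $\epsilon'$ and $c_0$ are small. For $|y|>M$ the integrand is bounded by $Ke^{-Ay^2/2}$. Hence $|f(x)|\le K|F(x)|\le Kn^{-c}$ for $|x|\le\epsilon'M$. Finally, the Gaussian tails give $\int_{|x|>\epsilon'M}|f|\le Kn^{-c}$. \qed

\section{Proofs of Propositions \ref{pp:upper} and \ref{pp:order}}\label{sec:pfupper}

We begin with a standard bracketing argument \citep{WS}. Write $p=p_{\beta,\Pi}$. We claim that, with probability at least $1-1/n$, every $p'=p_{\beta',\Pi'}$ with $\Pi'\in\CP_{\bar C}$ satisfies
\begin{equation}\label{eq:lr}
l_n(\beta',\Pi')-l_n(\beta,\Pi)\le K\log^2n-cn\|p'-p\|_1^2 .
\end{equation}

We have $|\CL_i'|\le N_i\CL_i$, $|\CL_i''|\le2N_i^2\CL_i$ and $\|\nabla_\beta\CL_i\|\le AN_i\CL_i$. Since $\partial_v\phi_\theta=\frac12\partial_\mu^2\phi_\theta$, the function $\log\int\CL_i\phi_\theta$ is Lipschitz in $(\beta,\theta)$ with constant at most $n^K$. Round $\beta'$ and the atoms of $\Pi'$ to a grid of polynomially small mesh, and round the weights upward. This produces at most $\exp(K\log^2n)$ functions $\bar p$ with $\int\bar p\le1+1/n$, such that each $p'$ lies below one of them. Markov's inequality for $\prod_i(\bar p/p)^{1/2}$ and a union bound show that, with probability at least $1-1/n$, all of them satisfy
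\[
\sum_i\log(\bar p/p)\le K\log^2n+2n\log\int\sqrt{\bar pp}
\le K\log^2n+1-n\int(\sqrt{\bar p}-\sqrt p)^2 .
\]
Now $\|\bar p-p\|_1^2\le6\int(\sqrt{\bar p}-\sqrt p)^2$, and $\|\bar p-p'\|_1\le1/n$ when $p'\le\bar p$. This proves \eqref{eq:lr}.

We work on this event, with $n$ large. The true parameter is within $\log^3n$ of the maximal log likelihood, so $\wh C\le C$. Also $l_n(\wh\beta,\wh\Pi)\ge l_n(\beta,\Pi)-\log^3n$, and therefore
\[
\|p_{\wh\beta,\wh\Pi}-p\|_1\le n^{-2/5}.
\]

Suppose that $\beta$ is unknown. For every mixing measure,
\[
\frac{P(Y_{i1}=1,Y_{i2}=0\mid X_i)}{P(Y_{i1}=0,Y_{i2}=1\mid X_i)}=\exp\{(X_{i1}-X_{i2})^T\beta\},
\]
and both probabilities are at least $c$. Take logarithms under the fitted and true models, and average the absolute difference over the design. Assumption \ref{as:2} gives $\|\wh\beta-\beta\|\le Kn^{-2/5}$. In either case of that assumption, every possible center size satisfies
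\begin{equation}\label{eq:beta}
N_i\|\wh\beta-\beta\|\le Kn^{-3/20}.
\end{equation}
It follows that $\|p_{\beta,\wh\Pi}-p\|_1\le Kn^{-3/20}$. Since $P(N_i\ge N)\ge1/2$, there is a design point with at least $N$ patients at which the conditional distance is at most $n^{-1/10}$. Propositions \ref{pp:binary} and \ref{pp:stab} now give $W(\wh\Pi,\Pi)\le Kn^{-c/C}$.

Let $\Pi\in\CN_C$, and suppose that one coordinate of $\wh\theta_0$ differs from that of $\theta_0$ by $s$. At least half of the mass of $\wh\Pi$ is then at distance at least $s$ from $\theta_0$. Hence $W(\wh\Pi,\Pi)\ge(\pi_*-1/2)s$. This proves Proposition \ref{pp:upper}.

For Proposition \ref{pp:order}, suppose that $\wh C<C$. One of the $C$ disjoint open balls of radius $d/2$ about the true atoms then contains no fitted atom. Thus $W(\wh\Pi,\Pi)\ge wd/2$, which is a contradiction. \qed

\section{Proofs of Propositions \ref{pp:lower} and \ref{pp:direct}}

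We first replace an atom by a diffuse measure with the same mixture density, and then approximate diffuse measures by few atoms.

Let $\CR\subset\Theta$ be a closed rectangle and $\theta=(\mu,v)$ an interior point. Let $Q_\theta$ be the law of the first point at which $(\mu+B_s,v-s)$ meets $\partial\CR$, where $B_s$ is a standard Brownian motion. The strong Markov property, applied to $\mu+B_v$, gives
\begin{equation}\label{eq:sweep}
g_{Q_\theta}=\phi_\theta .
\end{equation}
For each Borel set $E$, the function $\theta\mapsto Q_\theta(E)$ takes values in $[0,1]$ and solves $\partial_vu=\frac12\partial_\mu^2u$ inside $\CR$. The interior derivative estimates and the parabolic Harnack inequality \citep[Sections 2.3 and 7.1]{Evans} give the following.
\begin{enumerate}
\item[(H1)] If $\CR=[\mu-L,\mu+L]\times[v-L^2,v+L^2]$ and $\theta'=\theta+(aL,aL^2)$ with $0<a\le1/2$, then $\sup_E|Q_\theta(E)-Q_{\theta'}(E)|\le Ka$.
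\item[(H2)] If $\theta_0$ and $\theta_1$ are interior points with $v_1>v_0$, then $Q_{\theta_1}\ge wQ_{\theta_0}$ for some $w\in(0,1)$.
\end{enumerate}

The next lemma uses Carath\'eodory's theorem, as in \citet{GV}. That is, the integrals of $k$ continuous functions against a probability measure on a compact set can be reproduced by a probability measure with at most $k+1$ atoms in that set.

\begin{lm}\label{lm:compress}
Let $Q$ be a probability measure on a compact set $D\subset\Theta$.
\begin{enumerate}
\item[(a)] If $D$ has diameter at most $L$ and $m\ge1$, there is $Q'\in\CP_{2m-1}$ supported in $D$ with $\|g_Q-g_{Q'}\|_1\le(KL)^m$.
\item[(b)] There is a probability measure $Q'$ on $D$, with at most $KC^*$ atoms, such that $\|p_{\beta,Q}-p_{\beta,Q'}\|_1\le n^{-2}$.
\end{enumerate}
\end{lm}

\begin{proof}
(a) The claim is trivial unless $L$ is small. The map $\theta\mapsto\phi_\theta\in L^1$ is bounded and holomorphic on a complex neighborhood of $\Theta$. Its Taylor polynomial of total degree $m-1$ at a point $\theta_*\in D$ therefore has error at most $(KL)^m$ on $D$. By the heat equation, this polynomial takes values in the affine space
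\[
\phi_{\theta_*}+\operatorname{span}\{\partial_x^l\phi_{\theta_*}:1\le l\le2m-2\}.
\]
Choose $Q'$ to reproduce its integral.

(b) Put $\Gamma=\log n/\log^2N$, and let $\Gamma_0$ be a large constant. If $\Gamma\le\Gamma_0$, then $C^*\ge c\log n$. Divide $D$ into a bounded number of pieces so small that $KL\le1/e$, and apply (a) on each with $m=\lceil2\log n\rceil$.

If $\Gamma>\Gamma_0$, put $T=\Gamma^{1/4}\log N$ and $m=\lceil K_1\log n/\log\Gamma\rceil$, where $K_1\ge1$ is a constant. Choose $Q'$ with at most $3m+1$ atoms so that $f=g_Q-g_{Q'}$ satisfies
\[
f^{(l)}(0)=\int_{-\infty}^{-T}e^{l\gamma}f(\gamma)\,d\gamma=\int_T^\infty e^{-l\gamma}f(\gamma)\,d\gamma=0\qquad(0\le l<m).
\]
We have $|f(z)|\le Ke^{A|z|^2/2}$ and $T^2/m\le\Gamma^{-1/2}\log\Gamma$. For large $\Gamma_0$, the Schwarz lemma on $|z|\le\sqrt m$ gives
\[
\max_{[-T,T]}|f|\le K(e^AT^2/m)^{m/2}\le K\Gamma^{-m/8}.
\]

For the left tail, fix a design point with risk scores $o_k$. As a function of $\zeta=e^\gamma$, the vector of outcome probabilities is holomorphic on $|\zeta|\le\zeta_0=e^{-A^2}/(2N^A)$. Its $\ell^1$ norm there is
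\[
\prod_k\frac{1+e^{o_k}|\zeta|}{|1+e^{o_k}\zeta|}\le K .
\]
Its Taylor polynomial of degree $m-1$ integrates to zero against $f$ on $(-\infty,-T]$. For large $\Gamma_0$, the remainder on that range has norm at most
\[
K(e^{-T}/\zeta_0)^m\le Ke^{-mT/2}\le K\Gamma^{-m/8}.
\]
The right tail is treated in the same way with $\zeta=e^{-\gamma}$. Since $T\le\sqrt{\log n}$, the total error $K(1+T)\Gamma^{-m/8}$ is at most $n^{-2}$ for large $K_1$. Finally, $3m+1\le KC^*$.
\end{proof}

\noindent\emph{Proof of Proposition \ref{pp:lower}.}
Apply (H1) with $\theta=(0,1)$ and $L\le1/2$. Choose the constant $a$ so that the mass $d$ of $(Q_{\theta'}-Q_\theta)_+$ satisfies $1/(1+d)\ge\pi_*$. By \eqref{eq:sweep}, the probability measures
\[
\frac{\delta_\theta+(Q_{\theta'}-Q_\theta)_+}{1+d}
\qquad\text{and}\qquad
\frac{\delta_{\theta'}+(Q_\theta-Q_{\theta'})_+}{1+d}
\]
have the same mixture density. Their null atoms are at least $aL$ apart.

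Apply Lemma \ref{lm:compress}(a) to their normalized parts on $\partial\CR$, with $m=\lfloor C/2\rfloor\ge C/3$ and $L=cn^{-1/m}$. This gives $\Pi,\Pi'\in\CN_C$ with $\|g_\Pi-g_{\Pi'}\|_1\le1/(2n)$. For a common $\beta$, the laws of the whole sample are within $1/4$ in total variation. Le Cam's two-point bound gives $r_n(C)\ge cL\ge cn^{-3/C}$.

If $C\ge K_0C^*$, take $L=1/2$ and use Lemma \ref{lm:compress}(b) instead. The total variation distance is then at most $1/n$, so $r_n(C)\ge c$. Without covariates and with $N_i=N$, each boundary part can be replaced exactly by $N+1$ atoms. This proves the claim in the remark after the proposition. \qed

\medskip
\noindent\emph{Proof of Proposition \ref{pp:direct}.}
The first pair above satisfies $W(\Pi,\Pi')\ge(2\pi_*-1)aL$, and its latent densities are within $1/(2n)$. This gives the lower bound. The upper bound is trivial if $C>\log n$ or $n$ is bounded. Otherwise, let
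\begin{equation}\label{eq:omega}
\omega(\gamma)=\sup_{\theta\in\Theta}\{\phi_\theta(\gamma)+\|\nabla_\theta\phi_\theta(\gamma)\|\}.
\end{equation}
This function is integrable, and $|g_{\Pi'}-g_{\Pi''}|\le W(\Pi',\Pi'')\,\omega$. The proof of \eqref{eq:lr} applies with the brackets $g_{\Pi''}+\omega/(n\int\omega)$, where the atoms and weights of $\Pi''$ lie on a grid. Thus the maximum likelihood estimator over $\CP_C$ has density error at most $n^{-2/5}$ with probability at least $1-1/n$. Apply Proposition \ref{pp:stab}. \qed

\section{Proof of Proposition \ref{pp:fdr}}

Drop the subscript $n$, and put $r=Kn^{-c/C}=Ke^{-c/\rho}$. On the event of Section \ref{sec:pfupper}, the quantities $W(\wh\Pi,\Pi)$, $\|\wh\theta_0-\theta_0\|$ and $N_i\|\wh\beta-\beta\|$ are at most $r$. For large $n$ we have $r\le\rho/2$. The indicator of $\{\|\theta-\wh\theta_0\|\le\rho\}$ then lies between the two $(2/\rho)$-Lipschitz functions
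\[
(1-2\|\theta-\theta_0\|/\rho)_+\qquad\text{and}\qquad\min\{1,(3-\|\theta-\theta_0\|/\rho)_+\}.
\]
Let $g=g_\Pi$, $\wh g=g_{\wh\Pi}$ and $g_0=\pi_0\phi_{\theta_0}$. Let $\wh g_0$ be the part of $\wh g$ that was merged into the null. With $\omega$ as in \eqref{eq:omega}, the definition of $W$ gives
\[
|\wh g-g|\le r\omega,\qquad-K(r/\rho)\,\omega\le\wh g_0-g_0\le(h+Kr/\rho)\,\omega .
\]
Let $\tilde\ell_i=\int\CL_i\wh g_0/\int\CL_i\wh g\in[0,1]$, computed at the true $\beta$. By \eqref{eq:beta}, $|\wh\ell_i-\tilde\ell_i|\le Kr$. Also,
\[
\tilde\ell_i-\ell_i=\frac{\int\CL_i(\wh g_0-g_0)-\tilde\ell_i\int\CL_i(\wh g-g)}{\int\CL_ig}.
\]
Put $V_i=1+\int\CL_i\omega/\int\CL_ig$. These variables do not involve the estimator, and $\E V_i=1+\int\omega\le K$. We have shown that
\begin{equation}\label{eq:ell}
-K(r/\rho)V_i\le\wh\ell_i-\ell_i\le K(h+r/\rho)V_i .
\end{equation}

By Markov's inequality, $\sum_i(\ell_i-\wh\ell_i)_+\le n\rho$ outside an event of probability at most $1/n+Kr/\rho^2$. This probability is at most $Kn^{-c/C}$, with a smaller $c$. When the inequality holds, the sum of $\ell_i$ over the flagged centers is at most $\alpha\wh R$. Part (a) follows from \eqref{eq:fdr}. On the same event, $\wh R\le R_\OR$.

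For part (b), let $G(k)=\sum_{j\le k}(\alpha-\ell_{(j)})$. This sequence is concave, and $G(R_\OR)\ge0$. Its maximum is attained at some $k_0\le R_\OR$. Since $n\kappa\to\infty$, Chebyshev's inequality gives
\[
G(k_0)=\sum_i(\alpha-\ell_i)_+=n\kappa\{1+o_p(1)\}.
\]
In particular, $R_\OR\ge k_0\to\infty$ in probability. Fix $\eta\in(0,1)$ and let $k=\lfloor(1-\eta)R_\OR+\eta k_0\rfloor$. Concavity gives $G(k)\ge\eta G(k_0)$. By \eqref{eq:ell},
\[
\sum_{j\le k}(\alpha-\wh\ell_{(j)})\ge G(k)-\sum_i(\wh\ell_i-\ell_i)_+
\ge\eta n\kappa\{1+o_p(1)\}-O_p\{n(h+r/\rho)\}.
\]
Since $r/\rho=o(\rho)$ and $\rho+h=o(\kappa)$, this exceeds $n\rho$ with probability tending to one. Then $\wh R\ge k\ge(1-\eta)R_\OR-1$. As $\eta$ is arbitrary, part (b) follows. \qed

\section{Proof of Proposition \ref{pp:imposs}}

Choose a rectangle $\CR\subset\Theta$ of diameter at most $2\|\theta_1-\theta_0\|$ with both points in its interior. Let $\pi_1$ be the mass of $\theta_1$, and take $w$ from (H2). By \eqref{eq:sweep}, the probability measure
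\[
\Pi-\pi_1\delta_{\theta_1}+\pi_1w\,\delta_{\theta_0}+\pi_1(Q_{\theta_1}-wQ_{\theta_0})
\]
has the same mixture density as $\Pi$. Its null mass is $(1+\eta)\pi_0$, where $\eta=\pi_1w/\pi_0$.

We approximate its last term by Lemma \ref{lm:compress}. In case (i), use part (b), noting that $C^*\to\infty$. In case (ii), use part (a) with $m=\lfloor(\epsilon/3)\log n\rfloor$ and a sufficiently small $L_\epsilon$. For large $n$, we obtain $\Pi_n'\in\CN_{C_n}$ such that $p=p_{\beta,\Pi}$ and $p'=p_{\beta,\Pi_n'}$ satisfy $\|p-p'\|_1\le n^{-2}$. The total variation distance between the laws of the whole sample thus tends to zero. The local FDR under $\Pi_n'$ is $\ell_i'=(1+\eta)\ell_i\,p/p'$, with the densities evaluated at center $i$. Hence
\begin{equation}\label{eq:inflate}
\E_{\Pi_n'}\sum_i|\ell_i'-(1+\eta)\ell_i|\le(1+\eta)/n .
\end{equation}

Under $\Pi$, we have $R_\OR\to\infty$ in probability because $\liminf\kappa_n>0$. We also have $R_\OR<n$ with probability tending to one, because $\E\ell_i=\pi_0>\alpha$. On that event, consider any set of $R$ centers. If $R>R_\OR$, its average $\ell_i$ exceeds $\alpha$. If $R\le R_\OR$, its sum of $\ell_i$ is at least
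\[
\alpha(R_\OR+1)-(R_\OR+1-R).
\]
A procedure with oracle power at $\Pi$ therefore flags a set whose average $\ell_i$ is at least $\alpha-o_p(1)$. This statement involves only the data and any auxiliary randomization, so it also holds under $\Pi_n'$. Equations \eqref{eq:fdr} and \eqref{eq:inflate} now give $\liminf_n\mathrm{FDR}(\Pi_n')\ge(1+\eta)\alpha$. \qed

\end{document}
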